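# A direct proof of the oracle property of weighted principal components regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Goeman and Van Houwelingen studied a bias-corrected, weighted principal components regression in a latent variable model with $p$ predictors. Their main theorem says that its prediction differs by $O(p^{-1})$ in mean square from that of an oracle who sees the latent variables. Under an eigenvalue condition the bound is uniform in the sample size.

We give a short and complete proof. One exact identity reduces the theorem to a moment bound for inner products of observations. A one-dimensional comparison with a beta distribution handles the rare samples in which the corrected denominators are close to zero. The weighting matrix may be singular, and the sample size may exceed $p$.

## 1 Introduction

When there are many more predictors than observations, noise raises all eigenvalues of the matrix of inner products between observations by about the same amount. Principal components regression divides by these eigenvalues, and so shrinks its predictions too much. Goeman and Van Houwelingen (2006), henceforth GvH, correct for this by subtracting an average of the smallest eigenvalues. Their main result, Theorem 4, compares the corrected prediction with an oracle prediction.

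Their argument first treats the inner product matrix, the limiting projection, the sample projection and the noise estimate in separate lemmas. It then expands the prediction into three terms, each containing a random inverse matrix. The estimates of these terms are not written out.

In this paper we avoid approximating the inverse. We write the signal of the new observation as a linear combination of the training signals. The inverse then cancels exactly in the leading term, and only its norm is needed for the remainder. The whole proof consists of this identity and two lemmas. The second lemma gives integrability of the inverse. GvH do not discuss this point, but a mean square statement requires it (Section 4).

The fixed-sample limit of the inner product matrix goes back at least to Connor and Korajczyk (1986). Closely related corrections were studied by Dicker and Foster (2013), for one factor with isotropic noise, and by Jung (2022), who obtains limits in probability for predicted principal component scores. The closest recent work is Zhao (2026), who treats the unweighted rule for Gaussian designs. Zhao also works with the truncated inverse and bounds the noise estimate by eigenvalue perturbation, as we do. The resulting risk bounds hold on an event of high probability on which the denominators stay away from zero, so they do not give the expectation in the theorem of GvH. We know of no other proof of that theorem.

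Sections 2 and 3 give the model and the theorem, Section 4 discusses the argument, and Section 5 contains the proof.

## 2 The joint model

An outcome $y$ and a $p$-vector $x$ depend on a latent $m$-vector $f$ through
$$
y=\beta'f+\epsilon,\qquad x=A'f+e .
$$
Here $f$, $e$ and $\epsilon$ are independent with mean zero, $\mathrm E(ff')=I$, $\mathrm E(\epsilon^2)=\sigma^2$ and $e\sim N(0,\Psi)$. GvH also take $\epsilon$ to be normal, which we do not need. The predictors are weighted by a non-random positive semi-definite $p\times p$ matrix $\Theta$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. As $p\to\infty$, with $m$, $\beta$ and $\sigma^2$ fixed, we use the following conditions, all implied by those of GvH.

1. The norms $\|\Psi\|$, $\|\Psi^{-1}\|$, $\|\Theta\|$ and $p^{-1/2}\|A\|$ are bounded.
2. There are $G$ and $\tau^2$ such that $p^{-1}A\Theta A'=G+O(p^{-1/2})$ and $p^{-1}\operatorname{tr}(\Psi\Theta)=\tau^2+O(p^{-1/2})$.

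The training sample consists of $n$ independent copies of $(f,x,y)$. These form the rows of $F$, of $X$ and, from now on, of an $n$-vector $y$. The pair $(f_{\rm new},x_{\rm new})$ is a further independent copy.

## 3 Prediction

Choose integers $q$ and $r$ with
$$
1\le q\le\operatorname{rank}(G),\qquad m<r<n. \tag{1}
$$
These are the conditions of Lemmas 2, 3 and 5 of GvH, on which their Theorem 4 rests. For $q=0$ both predictions below vanish and there is nothing to prove.

Let $S=p^{-1}X\Theta X'$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. With $\hat U=(u_1,\dots,u_q)$, the estimates of GvH are
$$
\hat A=n^{-1/2}\hat U'X,\qquad \hat\beta=n^{-1/2}\hat U'y,\qquad \hat\tau^2=\frac1{n-r}\sum_{j>r}\lambda_j .
$$
Their prediction is $\hat y_{\rm new}=\hat\gamma'x_{\rm new}$, where $\hat\gamma=\Theta\hat A'(\hat A\Theta\hat A'-\frac pn\hat\tau^2I)^{-1}\hat\beta$. Since $\hat A\Theta\hat A'=\frac pn\operatorname{diag}(\lambda_1,\dots,\lambda_q)$, this reads
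$$
\hat y_{\rm new}=p^{-1}y'RX\Theta x_{\rm new},\qquad R=\sum_{j\le q}\frac{u_ju_j'}{\lambda_j-\hat\tau^2}. \tag{2}
$$

The oracle prediction is
$$
\tilde y_{\rm new}=y'F(F'F)^{-1/2}VV'(F'F)^{-1/2}f_{\rm new},
$$
where the columns of $V$ are $q$ leading orthonormal eigenvectors of $(F'F)^{1/2}G(F'F)^{1/2}$. The isometry $F(F'F)^{-1/2}$ carries these to leading eigenvectors of $K=FGF'$, with the same eigenvalues. Hence
$$
\tilde y_{\rm new}=y'Pa,\qquad a=F(F'F)^{-1}f_{\rm new}, \tag{3}
$$
where $P$ is the projection on the $q$ leading eigenvectors of $K$.

Let $\kappa_1\ge\dots\ge\kappa_n$ be the eigenvalues of $K$, and put $g=\kappa_q-\kappa_{q+1}$. Call $F$ *regular* if $F'F$ is invertible and $g>0$. This says exactly that $(F'F)^{-1/2}$ and $VV'$ are well defined, and GvH take it to hold almost surely. It does so whenever $f$ has a density. Indeed, if $G=LL'$ with $L$ of full column rank, then $\det(F'F)$ and the discriminant of the characteristic polynomial of $L'F'FL$ are non-zero polynomials in $F$.

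**Theorem 1 (GvH, Theorem 4)** *For every regular $F$, as $p\to\infty$,*
$$
\mathrm E\big[(\hat y_{\rm new}-\tilde y_{\rm new})^2\mid F\big]=O(p^{-1}).
$$
*If $q=m$, or if the $q$-th and $(q+1)$-th eigenvalues of $G$ differ, then for almost every sequence of latent vectors the bound is uniform over all $n$ and $r$ satisfying (1) for which $F$ is regular.*

## 4 Discussion

The rate $p^{-1}$ comes from identity (6) below, combined with Lemma 1. The only purpose of Lemma 2 is to show that a very rare event contributes nothing, so any polynomial bound is enough there.

Some such lemma is necessary. Take $q=m=r=1$ and $n=2$, which violates only the requirement $r>m$. Let $A=(1,\dots,1)$, $\Psi=I$, $\Theta=A'A/p$ and $\sigma^2>0$. Then $S=\bar x\bar x'$, where the vector $\bar x$ of row means is $N(F,I/p)$ given $F$. The matrix $S$ and its leading projection converge in mean square at rate $p^{-1}$, and $\hat\tau^2=\tau^2=0$. But $\hat y_{\rm new}=(Ax_{\rm new}/p)\,y'\bar x/\|\bar x\|^2$, so for every $p$
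$$
\mathrm E[\hat y_{\rm new}^2\mid F]\ge\sigma^2\,\mathrm E\big[\|\bar x\|^{-2}\mid F\big]=\infty .
$$
Mean square convergence of the ingredients therefore does not imply the theorem. What saves it is that (1) gives $n\ge q+2$.

Several devices in the proof are classical. The bound on the projections is the argument of Davis and Kahan (1970), which we write out. Bounding a small singular value through regression residuals is known as the negative second moment identity (Tao and Vu, 2010). The repulsion of eigenvalues is read off from the Jacobian of the singular value decomposition (James, 1954; Edelman and Rao, 2005). Apart from this Jacobian, we quote only standard inequalities and facts about the normal distribution. No result of GvH is used.

## 5 Proof of the theorem

Fix a regular $F$. All expectations are conditional on it, so that $X$, $y$ and $(f_{\rm new},x_{\rm new})$ are independent. Let $b$ be any number with
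$$
n^{-1}\operatorname{tr}(F'F)\le b,\qquad n\operatorname{tr}\{(F'F)^{-1}\}\le b,\qquad n/g\le b. \tag{4}
$$
Constants $C$ may depend on the model, on $q$ and on $b$, but not otherwise on $F$, $n$, $r$ or $p$. We take $p\ge p_0$, where $p_0$ depends only on the model and $q$. By (4), $\mathrm E\|y\|^2\le Cn$ and $\mathrm E\|a\|^2\le C/n$.

Let $\omega_1\ge\dots\ge\omega_p\ge0$ be the eigenvalues of $\Psi^{1/2}\Theta\Psi^{1/2}$, which are bounded. The errors in the inner products are
$$
D=S-K-\tau^2I,\qquad d=p^{-1}X\Theta x_{\rm new}-FGf_{\rm new}.
$$

**Lemma 1** *We have $\mathrm E\|d\|^2\le Cn/p$, and $\mathrm E\|D\|^{2s}\le C_s(n^2/p)^s$ for every integer $s\ge1$.*

**Proof:** Give the new observation index $0$, and condition on $f_0$ as well. The entries of $D$ and $d$ are of the form
$$
\begin{aligned}
\xi_{ij}&=p^{-1}x_i'\Theta x_j-f_i'Gf_j-\tau^2\delta_{ij}\\
&=f_i'(p^{-1}A\Theta A'-G)f_j+\{p^{-1}\operatorname{tr}(\Psi\Theta)-\tau^2\}\delta_{ij}\\
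&\qquad+p^{-1}(f_i'A\Theta e_j+f_j'A\Theta e_i)+p^{-1}\sum_{l=1}^p\omega_l(z_{il}z_{jl}-\delta_{ij}),
\end{aligned}
$$
with independent standard normal $z_{il}$. Condition 2 bounds the first two terms. The third is centred normal with variance at most $C(\|f_i\|^2+\|f_j\|^2)/p$. The final sum has independent centred terms with bounded moments, so only $O(p^s)$ products contribute to its $2s$-th moment. Hence
$$
\big(\mathrm E[\xi_{ij}^{2s}\mid f_0]\big)^{1/s}\le C_s\,p^{-1}(1+\|f_i\|^2)(1+\|f_j\|^2).
$$
Now use $\sum_{i=1}^n(1+\|f_i\|^2)\le Cn$. For $\|D\|^2\le\sum_{i,j\ge1}\xi_{ij}^2$, apply Minkowski's inequality. For $\|d\|^2=\sum_{i\ge1}\xi_{i0}^2$, take $s=1$ and average over $f_0$. $\square$

**Lemma 2** *Almost surely $\lambda_q>\hat\tau^2$, and $W=n\lambda_q/(\lambda_q-\hat\tau^2)^2$ satisfies $\mathrm E\,W^{5/4}\le Cp^{10}$.*

**Proof:** At least $\max(1,n-p)\ge n/(p+1)$ eigenvalues of $S$ equal $\lambda_n$. They make up at least a fraction $1/(p+1)$ of those averaged in $\hat\tau^2$, so $\lambda_q-\hat\tau^2\ge(\lambda_q-\lambda_n)/(p+1)$. With $t=\lambda_n/\lambda_q$, it therefore suffices to show
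$$
\mathrm E(n/\lambda_q)^{5/4}\le Cp^{5/4},\qquad \mathrm E\big[(1-t)^{-5/2}\mid\lambda_q\big]\le Cp^6 . \tag{5}
$$

Put $k=\operatorname{rank}(\Theta)$ and write $\Psi^{1/2}\Theta\Psi^{1/2}=Q\Omega Q'$, with $Q'Q=I$ and $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_k)$. Then $pS=Y\Omega Y'$, where $Y=X\Psi^{-1/2}Q$ has independent normal entries of variance one. Its mean $M$ satisfies $\|M\|^2\le Cnp$. The $q$-th eigenvalue of $p^{-1}A\Theta A'$ is at most $p^{-1}\|A\Psi^{-1/2}\|^2\omega_q\le C\omega_q$, and by (1) it has a positive limit. So $\omega_q\ge1/C$ and $k\ge q$.

*First bound.* Let $Y_1$ consist of the first $q$ columns of $Y$. As $pS-\omega_qY_1Y_1'$ is positive semi-definite,
$$
1/\lambda_q\le Cp\operatorname{tr}\{(Y_1'Y_1)^{-1}\}.
$$
Each diagonal entry of this inverse is the reciprocal of the residual sum of squares of one column regressed on the others. Given the others, that sum is noncentral chi-squared with $\nu=n-q+1\ge3$ degrees of freedom, hence stochastically at least $\chi^2_\nu$. The first bound follows from
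$$
\mathrm E(\chi^2_\nu)^{-5/4}=2^{-5/4}\,\Gamma(\tfrac\nu2-\tfrac54)/\Gamma(\tfrac\nu2)\le Cn^{-5/4}.
$$

*Second bound.* If $n>k$ then $t=0$, so let $n\le k$. Take the singular value decomposition $p^{-1/2}Y\Omega^{1/2}=\sum_j\lambda_j^{1/2}u_jv_j'$. In these coordinates, Lebesgue measure on $n\times k$ matrices is the product of a measure on the singular vectors and
$$
\prod_j\lambda_j^{(k-n-1)/2}\prod_{i<j}(\lambda_i-\lambda_j)\,d\lambda_1\cdots d\lambda_n,\qquad \lambda_1>\dots>\lambda_n>0 .
$$
Condition on the singular vectors and on $\lambda_1,\dots,\lambda_{n-1}$. Then $Y=Y_0+\sqrt t\,u_nc'$, with $Y_0$ and $c$ fixed and $u_n'Y_0=0$. So the density of $t$ on $(0,1)$ is proportional to
$$
\phi(t)\prod_{j<n}(\lambda_j/\lambda_q-t)_+,\qquad \phi(t)=t^{(k-n-1)/2}\exp\big(\sqrt t\,u_n'Mc-\tfrac12t\|c\|^2\big).
$$
Maximizing a quadratic in $\sqrt t\,\|c\|$ gives
$$
t\,\frac{d}{dt}\log\phi(t)\le\alpha:=k/2+\|M\|^2/8\le Cp^2,
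$$
so $t^{-\alpha}\phi(t)$ is non-increasing. Every factor of the product is non-increasing too. The factors $j=q$ and $j=q+1$, both present because $n\ge q+2$, remain so after division by $1-t$.

The density is thus $t^\alpha(1-t)^2$ times a non-increasing function. Reweighting by a non-increasing function cannot raise the mean of an increasing one (Chebyshev's association inequality). The conditional mean of $(1-t)^{-5/2}$ is therefore at most
$$
\frac{\int_0^1t^\alpha(1-t)^{-1/2}\,dt}{\int_0^1t^\alpha(1-t)^2\,dt}\le(\alpha+1)(\alpha+2)(\alpha+3)\le Cp^6 .
$$
This proves (5). $\square$

**Proof of Theorem 1:** Put $\hat P=\hat U\hat U'$ and $\Delta=S-\hat\tau^2I-K$. Then $R(K+\Delta)=(K+\Delta)R=\hat P$. Also $p^{-1}X\Theta x_{\rm new}=Ka+d$, because $F'a=f_{\rm new}$. Subtracting (3) from (2) gives the identity
$$
\hat y_{\rm new}-\tilde y_{\rm new}=y'\big\{(\hat P-P)a+R(d-\Delta a)\big\}. \tag{6}
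$$
By Weyl's inequality $|\lambda_j-\kappa_j-\tau^2|\le\|D\|$, and $\kappa_j=0$ for $j>m$. Hence $|\hat\tau^2-\tau^2|\le\|D\|$ and $\|\Delta\|\le2\|D\|$. We split the expectation according to the event $\mathcal E=\{\|\Delta\|\le g/2\}$, which depends only on $X$.

*On $\mathcal E$.* Weyl's inequality gives $1/\|R\|=\lambda_q-\hat\tau^2\ge\kappa_{q+1}+g/2$. Since $P$ commutes with $K$ and $\hat PR=R$, the matrix $N=(I-P)\hat P$ satisfies
$$
N=(I-P)(K+\Delta)R=(I-P)KNR+(I-P)\Delta R .
$$
Thus $(\kappa_{q+1}+g/2)\|N\|\le\kappa_{q+1}\|N\|+\|\Delta\|$, that is, $\|N\|\le2\|\Delta\|/g$. Both projections have rank $q$, so
$$
\|\hat P-P\|^2\le\operatorname{tr}\{(\hat P-P)^2\}=2\operatorname{tr}(N'N)\le2q\|N\|^2 .
$$
By (4) we now have $\|R\|\le C/n$ and $\|\hat P-P\|\le C\|D\|/n$. Identity (6), independence and Lemma 1 yield
$$
\mathrm E\big[(\hat y_{\rm new}-\tilde y_{\rm new})^21_{\mathcal E}\big]\le\frac C{n^2}\,\mathrm E\|y\|^2\,\big(\mathrm E\|d\|^2+\mathrm E\|D\|^2\,\mathrm E\|a\|^2\big)\le\frac Cp .
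$$

*Off $\mathcal E$.* The function $\lambda/(\lambda-\hat\tau^2)^2$ decreases for $\lambda>\hat\tau^2$, so $\|RSR\|=W/n$. By (2), (3) and the Cauchy–Schwarz inequality,
$$
\hat y_{\rm new}^2\le W\cdot\frac{\|y\|^2}{n}\cdot\frac{x_{\rm new}'\Theta x_{\rm new}}{p},\qquad \tilde y_{\rm new}^2\le\|y\|^2\|a\|^2 .
$$
Hence $\mathrm E[(\hat y_{\rm new}-\tilde y_{\rm new})^2\mid X]\le C(1+W)$. Markov's inequality and Lemma 1 with $s=45$ give $\Pr(\mathcal E^c)\le\Pr(\|D\|>g/4)\le Cp^{-45}$. By Hölder's inequality and Lemma 2,
$$
\mathrm E\big[(\hat y_{\rm new}-\tilde y_{\rm new})^21_{\mathcal E^c}\big]\le C\,(p^{10})^{4/5}(p^{-45})^{1/5}=\frac Cp .
$$

*Uniformity.* The constants depend on $F$ and $n$ only through $b$. Almost surely $F'F/n\to I$. The quantity $g/n$ then tends to the difference between the $q$-th and $(q+1)$-th eigenvalues of $G$, the latter read as zero if $q=m$. This limit is positive under the stated condition. So $F$ is regular for all large $n$, and the three quantities in (4) have finite limits. A single $b$ therefore serves for every $n$ at which $F$ is regular. $\square$

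## References

Connor, G. and R. A. Korajczyk (1986). Performance measurement with the arbitrage pricing theory: a new framework for analysis. *Journal of Financial Economics* 15, 373–394.

Davis, C. and W. M. Kahan (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* 7, 1–46.

Dicker, L. H. and D. P. Foster (2013). One-shot learning and big data with $n=2$. *Advances in Neural Information Processing Systems* 26.

Edelman, A. and N. R. Rao (2005). Random matrix theory. *Acta Numerica* 14, 233–297.

Goeman, J. J. and J. C. van Houwelingen (2006). Model-based dimension reduction for high-dimensional regression. Chapter 6 of J. J. Goeman, *Statistical Methods for Microarray Data*, PhD thesis, Leiden University.

James, A. T. (1954). Normal multivariate analysis and the orthogonal group. *Annals of Mathematical Statistics* 25, 40–75.

Jung, S. (2022). Adjusting systematic bias in high dimensional principal component scores. *Statistica Sinica* 32. arXiv:1708.05026.

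Tao, T. and V. Vu (2010). Random matrices: universality of ESDs and the circular law. With an appendix by M. Krishnapur. *Annals of Probability* 38, 2023–2065.

Zhao, P. (2026). De-floored principal component regression: when rank selection alone is insufficient for prediction. arXiv:2607.16638.
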